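# How Many Rounds Does Simultaneous Pooling Take? Sharp Rates for Calibration with Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct form of the pool-adjacent-violators algorithm joins all violating neighbours at once and repeats. We ask how many rounds it takes on $N$ noisy samples. For i.i.d. strictly convex losses without ties, the answer lies between the orders $\log N$ and $\log^2N$. Both occur under square loss, the first for Gaussian labels and the second for Cauchy labels, although the number of steps has the same law in the two cases. For binary labels with any nondecreasing probabilities, $O(\log N)$ rounds suffice. For a fixed smooth probability curve there is a dichotomy: the order is $\log N$ if the curve is monotone and $N^{1/3}$ otherwise. Under Gaussian noise, the worst case over signals within squared distance $D\le N^2$ of a nondecreasing sequence has order $\log N+(D\log^2N)^{1/3}$. The lower bounds hold for every schedule of adjacent-violator joins.

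## I. Introduction

### A. Calibration by Pooling

Isotonic calibration replaces the scores of an estimator by the nondecreasing values that minimize a cumulative loss [3], [4]. The optimal transform is a staircase. It can be found by joining adjacent groups of samples whose minimizers are out of order [2], [5].

Gokcesu and Gokcesu [1] give several versions of this procedure for strictly convex losses. Their *direct approach* finds every violating pair, joins all of them, and starts again. They bound the total number of joins, which does not determine the number of passes. Their worked example with fifteen samples finishes in two passes, while other inputs need $N-1$. We ask which behaviour is typical when the labels are noisy.

### B. Parallel Pooling

Han and Curtis [7] proposed simultaneous joining for square loss because it can be parallelized. They identified it with the primal-dual active-set method of [8] and proved a linear bound on its total work. Started from singletons, their method agrees with the direct approach whenever there are no ties. We know of no earlier sublinear bound on the number of rounds of either method on random data, and of no lower bound there.

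Other parallel methods decompose the input [9] or merge convex hulls [10], [11]. Hull merging attains polylogarithmic depth on every square-loss input by searching for common tangents. Our subject is the depth of the local pooling rule itself. The analogous question for the greedy independent-set algorithm was studied in [12], [13].

### C. Steps of a Random Staircase

For i.i.d. continuous labels, the unordered step lengths are distributed as the cycle lengths of a uniform permutation [14]–[17]. For a bounded monotone signal in Gaussian noise, the expected number of steps is $O(N^{1/3})$ [18]. Step counts for binary labels are studied in [19]. These results describe the boundaries that survive, whereas the number of rounds depends on the boundaries that are removed.

### D. Contributions and Organization

In Section II, we bound the number of rounds by step counts in short windows, and show that such steps also delay the algorithm. In Section III, we obtain the orders $\log N$ and $\log^2N$ for i.i.d. losses (Theorem 1). In Section IV, we prove the uniform logarithmic bound and the dichotomy for binary labels (Theorems 2 and 3). In Section V, we determine the cost of departing from monotonicity under Gaussian noise (Theorem 4). Section VI concludes.

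## II. The Number of Rounds is Controlled by Local Step Counts

In this section, we define the algorithm and prove the deterministic estimates used in the rest of the paper.

### A. Problem Definition

There are $N\ge2$ samples, indexed in increasing order of score.

1. Sample $i$ has a differentiable, strictly convex loss $l_i:\mathbb R\to\mathbb R$ that attains its minimum. *Square loss* means $l_i(z)=(z-y_i)^2/2$.
2. For a nonempty set $S$ of samples, $m(S)$ minimizes $\sum_{i\in S}l_i$. We write $(a,b]=\{a+1,\dots,b\}$ and $m(a,b)=m((a,b])$. A *tie* is a pair of disjoint nonempty sets with equal minimizers.
3. The *fit* $\hat z$ minimizes $\sum_i l_i(z_i)$ subject to $z_1\le\dots\le z_N$. Its maximal constant intervals are its *steps*.

**Definition 1.** Let $A_0=\{0,\dots,N\}$ be the set of *boundaries*. Consecutive elements $a<b$ of $A_t$ delimit a *group* $(a,b]$. A boundary $v\in A_t$ with neighbours $a<v<b$ in $A_t$ is *violated* if $m(a,v)\ge m(v,b)$. Round $t+1$ removes all violated boundaries and leaves $A_{t+1}$. The number of rounds that remove something is denoted by $R$.

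This is the direct approach of [1].

**Example 1.** Under square loss, the labels $N^2,1,2,\dots,N-1$ lose one boundary per round. Hence $R=N-1$.

Put $G_z(k)=-\sum_{i\le k}l_i'(z)$. Then $G_z(b)-G_z(a)$ has the sign of $m(a,b)-z$. Adding derivatives also shows that the minimizer of a disjoint union lies between those of its two parts, strictly so if they differ.

Call $(a,b]$ a *pool* if $m(a,u)\ge m(a,b)\ge m(u,b)$ for all $a<u<b$. Equivalently, $G_{m(a,b)}$ attains its minimum over $[a,b]$ at both endpoints. We use two classical facts [4]–[6]. The steps form the unique partition into pools with strictly increasing minimizers, and

$$\hat z_i=\max_{a<i}\min_{b\ge i}m(a,b)=\min_{b\ge i}\max_{a<i}m(a,b).\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line.

### B. Witnesses

**Lemma 1.** Every group is a pool.

*Proof.* On a pool $(a,b]$, each $G_z$ attains its minimum at an endpoint. Indeed, if $z\le m(a,b)$, then $z\le m(a,u)$ and so $G_z(u)\ge G_z(a)$. Otherwise $z\ge m(u,b)$ and so $G_z(u)\ge G_z(b)$.

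By induction, a new group is a union of consecutive pools with nonincreasing minimizers. Let $z$ be its minimizer. Along the endpoints of these pools, $G_z$ first rises and then falls back to its initial value. The new group is therefore a pool. ∎

**Definition 2.** A *witness* for a boundary $v$ is a pair $(a,b)$ with $0\le a<v<b\le N$ and $m(a,v)\ge m(v,b)$.

**Lemma 2.** If $v\in A_t$ has a witness $(a,b)$, then round $t+1$ removes a boundary strictly between $a$ and $b$. Consequently, a boundary is eventually removed if and only if it has a witness.

*Proof.* Otherwise the groups meeting $(a,b]$ have strictly increasing minimizers. Choose $z$ strictly between the minimizers of the two groups adjacent to $v$. The interval $(v,b]$ is a union of prefixes of pools whose minimizers exceed $z$, so $m(v,b)>z$. Symmetrically, $m(a,v)<z$, which is a contradiction. Conversely, the two neighbours of a violated boundary form a witness. ∎

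**Proposition 1.** No procedure that removes a subset of its currently violated boundaries in each round finishes in fewer than $R$ rounds.

*Proof.* Let $B_t$ be its boundary sets, and suppose $A_t\subseteq B_t$. If it removes $v\in A_t$, whose neighbours in $B_t$ are $a,b$, then $(a,b)$ is a witness. Since $v$ is the only element of $A_t$ between $a$ and $b$, Lemma 2 gives $v\notin A_{t+1}$. Thus $A_t\subseteq B_t$ for all $t$. ∎

### C. Windows

**Definition 3.** A *window of scale* $s$ is an interval $w=(a,a+3s]$. Let $H(w)$ count the boundaries in its middle third $[a+s,a+2s]$ that have no witness within $[a,a+3s]$.

By Lemma 2, $H(w)$ counts the step boundaries in the middle third when $w$ is fitted alone. If windows $w_1,\dots,w_k\subseteq w$ have middle thirds covering that of $w$, then

$$H(w)\le H(w_1)+\dots+H(w_k).\tag{2}$$

**Lemma 3.** There is a collection of at most $32(N+1)$ families of windows, depending only on $N$, such that

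$$R\le 93+96\max_{F}\sum_{w\in F}H(w).$$

The windows of each family $F$ are disjoint, and their scales are distinct powers of two. In particular, $|F|\le\log_2N$.

*Proof.* For a boundary $v$ that has a witness, let $\rho(v)$ be the minimum of $\max(v-a,b-v)$ over its witnesses.

Assume $R\ge1$. Working backwards, we select a boundary $u_t$ removed in each round $t$. Choose any $u_R$ and call it the *anchor*. For $t=R-1,\dots,1$, the current anchor $v$ belongs to $A_{t-1}$. Lemma 2 supplies $u_t$ with $|u_t-v|<\rho(v)$. If $\rho(u_t)\le\rho(v)/2$, make $u_t$ the new anchor.

Let $x$ be the last anchor. Summing a geometric series gives $|v-x|<2\rho(v)$ for every anchor $v$. If $u_t$ was selected under the anchor $v$ and did not replace it, then $|u_t-x|<3\rho(v)<6\rho(u_t)$. We thus have $R$ distinct boundaries $u$ with

$$|u-x|<6\rho(u).$$

For each of them, let $x'$ be a nearest point of $\{0,x,N\}$ and put $d=|u-x'|$. At most $93$ have $d<16$. For any other, choose a power of two $s$ with $16s\le d<32s$, and put $j=\lfloor d/s\rfloor\in\{16,\dots,31\}$. For one choice of sign, $u$ lies in the middle third of the window with endpoints

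$$x'\pm(j-1)s,\qquad x'\pm(j+2)s.$$

Both endpoints are within $2s\le d/8$ of $u$. Hence the window lies in $[0,N]$. Since $d/8<\rho(u)$, the boundary $u$ is counted by $H$ of this window.

For each $x'\in\{0,\dots,N\}$, each sign and each $j$, form a family from all such windows that lie in $[0,N]$. They are disjoint because $j+2\le2(j-1)$. The argument above uses at most $3\cdot2\cdot16=96$ families. ∎

Suppose the samples are independent and, for some $\gamma>0$, every family satisfies $\sum_{w\in F}\log\mathbb Ee^{\gamma H(w)}\le\Psi$. Markov's inequality and a union bound give

$$\mathbb P\big(R>93+96(\Psi+t)/\gamma\big)\le32(N+1)e^{-t}.\tag{3}$$

In particular, if $\mathbb P(H(w)\ge h)\le Ce^{-ch}$ for all these windows and all $h$, then

$$\mathbb P\big(R>C'(\log N+t)\big)\le e^{-t}\qquad(t\ge0),\tag{4}$$

where $C'$ depends only on $c$ and $C$.

For lower bounds, we use the fact that a local staircase can only be removed from its two ends.

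**Lemma 4.** Let $a,b\in A_t$, and let $a=v_0<\dots<v_r=b$ be the step boundaries when $(a,b]$ is fitted alone. Then $v_j\in A_{t+\min(j,r-j)}$.

*Proof.* An interior $v_j$ has no witness within $[a,b]$. It therefore survives any round in which both of its neighbours lie in $[a,b]$. Thus all $v_j$ belong to $A_t$. Also, $v_{j-1},v_j,v_{j+1}\in A_{t'}$ implies $v_j\in A_{t'+1}$. By induction on $k$, every $v_j$ with $\min(j,r-j)\ge k$ belongs to $A_{t+k}$. ∎

## III. I.I.D. Losses Without Ties Take Between $\log N$ and $\log^2N$ Rounds

In this section, the losses are independent and identically distributed. Ties are allowed unless we exclude them explicitly.

### A. Steps and Cycles

The first assertion below is the classical cycle representation [14]–[17]. We include the argument because we need it for general losses and with ties.

**Lemma 5.** Take $n$ samples and an independent uniform permutation of them. The multiset of fitted values has the same law as the multiset in which each cycle $\Gamma$ contributes $|\Gamma|$ copies of $m(\Gamma)$. Consequently, the number $K_U$ of steps with values in a Borel set $U$ satisfies

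$$\mathbb E\,2^{K_U}\le\exp\Big(\sum_{\ell=1}^n\frac{\mathbb P(m(0,\ell)\in U)}{\ell}\Big)\le en.\tag{5}$$

*Proof.* It suffices to fix the losses and order them uniformly at random. Suppose first that there are no ties. Along a cycle $\Gamma$, the sequence $G_{m(\Gamma)}$ is periodic. It has one minimum per period, since two would split $\Gamma$ into tied arcs. Thus exactly one rotation of $\Gamma$ is a pool. Sorting these pools by minimizer gives an ordering whose steps are the cycles. Reading steps as cycles inverts this map, so it is a bijection.

If there are ties, replace $l_i(z)$ by $l_i(z)+\epsilon_iz$. Almost every small vector $\epsilon$ gives no ties, because $m(S)$ is strictly decreasing in $\epsilon_i$ for $i\in S$. Both multisets are continuous in $\epsilon$, by (1), so we may let $\epsilon\to0$.

For (5), note that $2^{K_U}$ is at most the number of sets of cycles whose minimizers all lie in $U$. The expected number of sets consisting of $k_\ell$ cycles of each length $\ell$ is at most $\prod_\ell \ell^{-k_\ell}/k_\ell!$. Disjoint cycles have independent minimizers. Summing over $(k_\ell)$ proves the bound. ∎

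### B. Finite Variance

**Assumption 1.** There are constants $0<\alpha\le\beta$ such that all difference quotients of $l_1'$ lie in $[\alpha,\beta]$ almost surely. For some $z_0$, the variable $l_1'(z_0)$ has mean zero and variance $\sigma^2\in(0,\infty)$.

This covers square loss and expectile loss for any nonconstant label of finite variance.

**Lemma 6.** Under Assumption 1, $\mathbb P(H(w)\ge h)\le C2^{-h/2}$ for all windows and all $h\ge0$. For square loss and Bernoulli$(p)$ labels, $C$ can be chosen independently of $p\in(0,1)$.

*Proof.* Let $w=(0,3s]$ and $X_\ell=\sum_{i\le\ell}l_i'(z_0)$. Then

$$\alpha\ell\,|m(0,\ell)-z_0|\le|X_\ell|\le\beta\ell\,|m(0,\ell)-z_0|.$$

For $\lambda\ge1$, let $U=\{z:|z-z_0|\le\lambda\sigma/\sqrt s\}$. By (1), the fit to $w$ satisfies

$$\hat z_s\ge\min_{b\ge s}m(0,b),\qquad \hat z_{2s+1}\le\max_{a\le2s}m(a,3s).\tag{6}$$

Apply Kolmogorov's maximal inequality from each end of $w$. With probability at least $1-6/(\alpha\lambda)^2$, all of $\hat z_s,\dots,\hat z_{2s+1}$ lie in $U$. In that case $H(w)\le K_U$.

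The Kolmogorov–Rogozin inequality [20] gives $\mathbb P(|X_\ell|\le x)\le C(1+x)/\sqrt\ell$. Therefore

$$\mathbb P(m(0,\ell)\in U)\le C\lambda\sqrt{\ell/s}+C/\sqrt\ell.\tag{7}$$

Use (7) for $\ell\le s/\lambda^2$ and the bound $1$ for the remaining $\ell\le3s$. The exponent in (5) is then at most $C+2\log\lambda$. Hence

$$\mathbb P(H(w)\ge h)\le C\lambda^{-2}+C\lambda^22^{-h},$$

and we take $\lambda=2^{h/4}$.

For Bernoulli labels, $\alpha=\beta=1$ and $\sigma^2=p(1-p)$. Delete $0$ and $1$ from $U$, which loses at most two steps. Now $\mathbb P(m(0,\ell)\in U)\le\ell\min(p,1-p)\le2\ell\sigma^2$. The terms with $\ell\le\sigma^{-2}$ therefore contribute at most $2$ to the exponent.

Binomial point probabilities are at most $C/(\sigma\sqrt\ell)$ with an absolute constant. So (7) holds with absolute constants once its last term is replaced by $C/(\sigma\sqrt\ell)$. Since $\sum_{\ell>\sigma^{-2}}\sigma^{-1}\ell^{-3/2}\le C$, the argument is uniform in $p$. ∎

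### C. Delays Add Across Scales

The next proof combines Lemma 4 with a standard renormalization recursion.

**Lemma 7.** Let $s_0\ge2$ be an integer. Suppose $\mathbb P(H(w)\ge h(s))\ge\kappa>0$ for windows of every scale $s\ge s_0$, where $h(s)>0$. There is an integer $M=M(\kappa)$ with the following property. Put $L_i=s_0(3M)^i$, and let $k$ be the largest index with $L_k\le\sqrt N$. With probability tending to one,

$$R\ge\tfrac12\sum_{i<k}h(L_i).$$

On the same event, this holds whatever further samples are placed before and after the given ones.

*Proof.* Call every interval of length $L_0$ *good*. Divide an interval of length $L_{i+1}$ into $M$ windows of scale $L_i$. Call it good if one of these windows has $H\ge h(L_i)$ and has both outer thirds good.

We claim that a good interval of length $L_i$ has an interior boundary in $A_{T_i}$, where $T_i=\sum_{j<i}\lceil h(L_j)/2\rceil$. This is clear for $i=0$. For the inductive step, take such boundaries $a,b$ in the two outer thirds. The boundaries counted by $H$ have no witness within $[a,b]$, so the fit to $(a,b]$ has at least $H+1$ steps. By Lemma 4, one of its boundaries lasts another $\lceil H/2\rceil$ rounds. Nothing here depends on samples outside the interval.

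Let $q_i$ be the probability that an interval of length $L_i$ is not good. Then $q_0=0$ and

$$q_{i+1}\le(1-\kappa+2q_i)^M.$$

Choose $M$ with $(1-\kappa/2)^M\le\kappa/4$. Then $q_i\le\kappa/4$ for all $i$.

With probability tending to one, at least half of $\lfloor\sqrt N\rfloor$ disjoint intervals of length $L_k$ are good. By (5), with probability tending to one the fit has fewer than $\sqrt N/4$ steps. Some good interval then has no step boundary in its interior. Each of its interior boundaries has a witness, and one of them is still present after round $T_k$. ∎

**Theorem 1.** For i.i.d. losses, each of the following holds with probability tending to one.

1. Always, $R\le C\log^2N$. If ties have probability zero, then $R\ge c\log N$. Both constants are absolute.
2. Under Assumption 1, $c\log N\le R\le C\log N$, with constants depending on the law.
3. For square loss and standard Cauchy labels, $c\log^2N\le R\le C\log^2N$.

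*Proof.* (1) By (5), we may use (3) with $\gamma=\log2$ and $\Psi=\log_2N\cdot\log(eN)$. This gives the upper bound.

For the lower bound, reveal the cycles of a uniform permutation of $3s$ elements one at a time. Each length is uniform between $1$ and the number of remaining elements. With probability at least $9^{-3}$, the first three lengths lie in $[2s/3,s]$, and then no cycle is longer than $s$. Without ties, Lemma 5 gives $\mathbb P(H\ge1)\ge9^{-3}$. Apply Lemma 7 with $h=1$.

(2) The upper bound follows from Lemma 6 and (4). For the lower bound, let $v$ be the first minimizer of $G_{z_0}$ on $[0,3s]$. Then $m(a,v)<z_0\le m(v,b)$ whenever $0\le a<v<b\le3s$, so $v$ has no witness in the window. By Donsker's theorem and the arcsine law, $\mathbb P(s\le v\le2s)$ has a positive limit. Apply Lemma 7 with $h=1$.

(3) The mean of any number of standard Cauchy labels is standard Cauchy. By Lemma 5, the step lengths are therefore the cycle lengths in uniformly random order, as observed in [17, Corollary 5].

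With probability at least $1/144$, the first two cycles have lengths in $[s,5s/4]$. At least $s/2$ elements then remain. The number $r$ of remaining cycles has mean at least $\log(s/2)$ and variance at most its mean. So $r\ge\frac12\log s$ with conditional probability at least $1/2$ for large $s$.

The number of cycles placed between the two long ones has mean $r/3$ and is at most $r$. It is thus at least $r/6$ with conditional probability at least $1/5$. Every boundary between the two long steps lies in $[s,2s]$. Lemma 7 now applies with $h(s)=\frac1{12}\log s$, and $\sum_{i<k}\log L_i\ge c\log^2N$. ∎

## IV. Smooth Binary Calibration Takes $\log N$ or $N^{1/3}$ Rounds

In this section, the labels $y_i\sim\text{Bernoulli}(p_i)$ are independent and the loss is square loss. The results apply equally to log-loss, whose group minimizers are also the label means.

### A. Nondecreasing Probabilities

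Let $R(I)$ be the number of rounds when an interval $I$ is processed alone. Step boundaries are never removed, so the steps evolve separately and

$$R=\max\{R(I): I\text{ is a step}\}.\tag{8}$$

We may therefore restrict attention to pools.

**Lemma 8.** For arbitrary real labels, let $I$ be a pool under square loss. If $\eta$ is nondecreasing on $I$ with average $\bar\eta$, then $\sum_{i\in I}(\eta_i-\bar\eta)y_i\le0$.

*Proof.* Write $I=(a,b]$ and $\bar y=m(a,b)$. The sum equals

$$\sum_{i\in I}\eta_i(y_i-\bar y)=\sum_{a<u<b}(\eta_{u+1}-\eta_u)\sum_{u<i\le b}(y_i-\bar y).$$

Each inner sum is nonpositive. ∎

**Theorem 2.** There is an absolute constant $C$ such that, for all $0\le p_1\le\dots\le p_N\le1$ and $t\ge0$,

$$\mathbb P\big(R>C(\log N+t)\big)\le e^{-t}.$$

*Proof.* By continuity, assume $0<p_i<1$. Put $\eta_i=\log(p_i/(1-p_i))$. Fix an interval $I$ and a label sequence that makes it a pool. By Lemma 8 and the convexity of $\log(1+e^\eta)$, its probability satisfies

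$$\prod_{i\in I}\frac{e^{\eta_iy_i}}{1+e^{\eta_i}}\le\prod_{i\in I}\frac{e^{\bar\eta y_i}}{1+e^{\bar\eta}}.$$

The right side is its probability under an i.i.d. Bernoulli law $\mathbb P_I$. Hence

$$\mathbb P(I\text{ is a pool and }R(I)>r)\le\mathbb P_I(R(I)>r).$$

Apply the uniform part of Lemma 6 and (4), with $t+2\log N$ in place of $t$. Sum over the at most $N^2$ intervals and use (8). ∎

### B. Increasing Stretches That Are Pooled

The algorithm is slow when a long increasing stretch must eventually be flattened. The next lemma is stated for general labels, since Section V also uses it.

**Lemma 9.** Consider square loss and independent labels with variances at most $1$. Suppose their means $\theta_i$ are nondecreasing on $(a,b]$. Let $(a,b]$ contain $r$ disjoint blocks $(a_j,b_j]$ of even lengths $\ell_j$, such that the open intervals

$$U_j=\big(\theta_{a_j+1}-12/\sqrt{\ell_j},\ \theta_{b_j}+12/\sqrt{\ell_j}\big)$$

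are disjoint. If, with probability at least $1-\epsilon$, every boundary in $[a,b]$ has a witness in the full problem, then $\mathbb P(R\ge r/4)\ge8/9-\epsilon$.

*Proof.* For sums $S_n$ of independent centered variables with variances at most $1$, the Hájek–Rényi inequality [20] gives

$$\mathbb P\Big(\max_{n\ge n_0}|S_n|/n\ge\delta\Big)\le\frac{2}{n_0\delta^2}.$$

Fit $(a,b]$ alone, and let $i=a_j+\ell_j/2$. By (1),

$$\min_{i\le b'\le b}m(a_j,b')\le\hat z_i\le\max_{a\le a'<i}m(a',b_j).$$

All these averages have at least $\ell_j/2$ terms. Those on the left have expectation at least $\theta_{a_j+1}$, and those on the right at most $\theta_{b_j}$. Thus $\mathbb P(\hat z_i\notin U_j)\le1/18$.

By Markov's inequality, with probability at least $8/9$ the fit takes values in at least half of the $U_j$. It then has $r'\ge r/2$ steps. By Lemma 4, a boundary in $[a,b]$ survives $\lfloor r'/2\rfloor$ rounds. If it has a witness, it is removed later, so $R\ge r/4$. ∎

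### C. The Dichotomy

**Theorem 3.** Let $f:[0,1]\to(0,1)$ be continuously differentiable, and let $p_i=f(i/N)$. As $N\to\infty$, with constants depending on $f$,

$$\mathbb ER=\begin{cases}\Theta(\log N)&\text{if $f$ is nondecreasing or nonincreasing},\\ \Theta(N^{1/3})&\text{otherwise}.\end{cases}$$

*Proof.* Consider $n$ labels whose probabilities vary by at most $\delta$, and let $p$ be one of these probabilities. The likelihood ratio against i.i.d. Bernoulli$(p)$ labels has second moment

$$\prod_i\Big(1+\frac{(p_i-p)^2}{p(1-p)}\Big)\le e^{Cn\delta^2}.\tag{9}$$

By Cauchy–Schwarz and Lemma 6, a window of scale $s$ on which the probabilities vary by at most $\delta$ satisfies

$$\mathbb P(H(w)\ge h)\le C\exp(Cs\delta^2-ch).\tag{10}$$

*The lower bound $\log N$ for every $f$.* The calculation (9), with $p=f(0)$, shows that the first $\lfloor\sqrt N\rfloor$ labels are within $o(1)$ in total variation of an i.i.d. sequence. The proof of Theorem 1(2) and the last assertion of Lemma 7 give $R\ge c\log N$ with probability tending to one.

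*The upper bound $N^{1/3}$ for every $f$.* Let $s_1$ be a power of two within a factor $2$ of $N^{2/3}$. For $s\le s_1$ we have $s\delta^2\le Cs^3/N^2\le C$. So (10) gives $\mathbb Ee^{3\gamma H(w)}\le C$ for a fixed $\gamma>0$.

If $s>s_1$ is a power of two, apply (2) with $s/s_1$ consecutive windows of scale $s_1$. They split into three classes of disjoint windows. Hölder's inequality gives $\log\mathbb Ee^{\gamma H(w)}\le Cs/s_1$. Hence (3) holds with $\Psi=C(\log N+N/s_1)=O(N^{1/3})$.

*The upper bound $\log N$ for monotone $f$.* Theorem 2 covers nondecreasing $f$. Let $f$ be nonincreasing, and relabel a window as $(0,3s]$. We may assume $s$ is even, since $H\le2$ at scale $1$. Put $\delta=p_{s/2}-p_{5s/2}$. Applying (2) to $(s/2,2s]$ and $(s,5s/2]$ shows that (10) holds with this $\delta$.

For $s\le v\le2s$, monotonicity gives

$$\mathbb Em(0,v)-\mathbb Em(v,3s)\ge\tfrac14(p_{s/2}-p_v)+\tfrac14(p_v-p_{5s/2})=\delta/4.$$

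If $H\ge1$, then $m(0,v)<m(v,3s)$ for some such $v$. Some centered prefix or suffix sum must then have absolute value at least $s\delta/8$. The maximal form of Hoeffding's inequality gives $\mathbb P(H\ge1)\le Ce^{-cs\delta^2}$. Use (10) when $s\delta^2$ is below a sufficiently small multiple of $h$, and this bound otherwise. We obtain $\mathbb P(H\ge h)\le Ce^{-ch}$, so (4) applies.

*The lower bound $N^{1/3}$ for nonmonotone $f$.* We first find $x_-<x_0<x_+$ such that $f'(x_0)>0$ and the average of $f$ on $[x_-,x_0]$ exceeds its average on $[x_0,x_+]$. The existence of such points is unchanged on replacing $f(x)$ by $1-f(1-x)$. We may therefore assume $f'(x_1)>0>f'(x_2)$ for some $x_1<x_2$.

Let $x_3=\sup\{x<x_2:f'(x)>0\}$. On $[x_3,x_2]$, the function is nonincreasing and nonconstant, so its average is below $f(x_3)$. Take $x_+=x_2$, take $x_0$ close to $x_3$ with $f'(x_0)>0$, and take $x_-$ just below $x_0$.

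Both strict inequalities hold uniformly when $x_0$ ranges over a small closed interval $J$ of positive length. By Kolmogorov's inequality, with probability tending to one $(\lfloor Nx_-\rfloor,\lfloor Nx_+\rfloor)$ is a witness for every boundary in $NJ$.

Divide $NJ$ into blocks of length $\ell=2\lceil C_0N^{2/3}\rceil$ and keep every second block. Between retained blocks, the mean increases by at least $c\ell/N$. This exceeds $24/\sqrt\ell$ if $C_0$ is large. Lemma 9 applies with $r\ge cN^{1/3}$. ∎

**Remark 1.** The rule in [1] joins groups with equal minimizers, and this matters for binary labels. If only strict violations are joined, the labels $1,0,\dots,0$ take $N-1$ rounds instead of one.

## V. The Cost of Nonmonotonicity Under Gaussian Noise is a Cube Root

In this section, the signal is arbitrary and may depend on $N$. We use square loss with $y=\theta+\xi$, where $\xi$ is a standard Gaussian vector. Define

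$$D(\theta)=\min_{\phi_1\le\dots\le\phi_N}\|\theta-\phi\|^2.$$

### A. Step Counts for an Arbitrary Signal

Meyer and Woodroofe [18] used the fact that the number of steps is the trace of the derivative of the fit. We use a determinant instead, which gives an exponential moment.

**Lemma 10.** Let $\Delta(w)=\min_{\mu\in\mathbb R}\sum_{i\in w}(\theta_i-\mu)^2$. There are absolute constants $\gamma,C>0$ such that every window satisfies

$$\log\mathbb Ee^{\gamma H(w)}\le C\big(1+\Delta(w)^{1/3}\big).$$

*Proof.* Work on $w=(0,n]$ with $n=3s$. Subtract a constant so that $\|\theta\|^2=\Delta$. For $V>0$, let $\Pi$ be the projection onto

$$\mathcal M=\{z:-V\le z_1\le\dots\le z_n\le V\}.$$

This is the fit clipped to $[-V,V]$. Let $K$ count the steps with values in $(-V,V)$. The map $\Pi$ is piecewise affine. Almost everywhere, its derivative averages over each of these $K$ steps and vanishes on the other coordinates.

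Put $d=\Pi(y)-\Pi(\theta)$ and $X=\langle\xi,d\rangle$. Projections onto convex sets satisfy

$$\langle y-y',\Pi(y)-\Pi(y')\rangle\ge\|\Pi(y)-\Pi(y')\|^2.$$

Thus $\|d\|^2\le X$, and the map $\xi\mapsto\xi+d$ is injective. Its Jacobian determinant is $2^K$. Changing variables in the Gaussian integral gives

$$\mathbb E\big[2^Ke^{-3X/2}\big]\le\mathbb E\big[2^Ke^{-X-\|d\|^2/2}\big]\le1.\tag{11}$$

We bound $X$ by the usual localization argument, as in [21]. Let

$$Z_r=\sup\{\langle\xi,z-\Pi(\theta)\rangle:z\in\mathcal M,\ \|z-\Pi(\theta)\|\le r\}.$$

If $X\ge r^2$, then $Z_r\ge r^2$. This is immediate when $\|d\|\le r$. Otherwise, shorten $d$ to length $r$ and use $X\ge\|d\|^2$.

The logarithm of the Euclidean $\epsilon$-covering number of $\mathcal M$ is at most $CV\sqrt n/\epsilon$ [22, Theorem 2.7.5]. Dudley's entropy bound gives $\mathbb EZ_r\le C_0(V\sqrt n\,r)^{1/2}$.

Given $h\ge1$, set $r^2=h/4$ and choose $V$ so that this last bound equals $r^2/2$. Then $nV^2=c_0h^3$ for an absolute constant $c_0$. Since $Z_r$ is $r$-Lipschitz in $\xi$, Gaussian concentration gives $\mathbb P(X\ge h/4)\le e^{-h/32}$. Together with (11), this yields

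$$\mathbb P(K\ge h)\le e^{-h/32}+2^{-h}e^{3h/8}\le2e^{-h/32}.$$

By (6), $H(w)\le K$ unless some prefix or suffix sum of $y$ has absolute value at least $nV/3$. If $c_0h^3\ge36\Delta$, the signal contributes at most $\sqrt{n\Delta}\le nV/6$ to any such sum. The noise supplies the rest with probability at most $4e^{-nV^2/72}$. Hence $\mathbb P(H(w)\ge h)\le Ce^{-ch}$ for all $h\ge C(1+\Delta^{1/3})$. Integrating this tail proves the lemma. ∎

### B. Matching Bounds

**Theorem 4.** If $D(\theta)\le D$, then with probability at least $1-N^{-2}$,

$$R\le C\big(\log N+(D\log^2N)^{1/3}\big).$$

Conversely, for all sufficiently large $N$ and all $0\le D\le N^2$, some $\theta$ with $D(\theta)\le D$ satisfies

$$R\ge c\big(\log N+(D\log^2N)^{1/3}\big)$$

with probability at least $4/5$. The constants are absolute.

*Proof. Upper bound.* Let $\phi$ attain $D(\theta)$. For an interval $I$, let $\bar\phi$ be its average on $I$, and put $Q=\sum_{i\in I}(\phi_i-\bar\phi)^2$. The variable $\sum_{i\in I}(\phi_i-\bar\phi)y_i$ is Gaussian, with variance $Q$ and mean at least $Q-\sqrt{DQ}$.

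If $\sqrt Q>\sqrt D+\sqrt{8\log N}$, Lemma 8 shows that $I$ is a pool with probability at most $N^{-4}$. Otherwise,

$$\sum_{i\in I}(\theta_i-\bar\phi)^2\le D':=8D+16\log N.$$

In this case, every family of disjoint windows in $I$ has $\sum_w\Delta(w)\le D'$. Lemma 10 and Hölder's inequality allow us to apply (3) to $I$ with

$$\Psi=C\big(\log N+(D'\log^2N)^{1/3}\big).$$

With $t=C\log N$, it follows that $R(I)$ exceeds the claimed bound with probability at most $N^{-4}$. Sum over all intervals and use (8).

*Lower bound.* We build a staircase with $h$ steps at each of $k$ scales. For $1\le j\le r=hk$, put

$$\ell_j=2^{\lceil j/h\rceil},\qquad \delta_j=12/\sqrt{\ell_j},\qquad \mu_j=-\delta_j-2\sum_{j<i\le r}\delta_i.$$

Then $\mu_{j+1}-\mu_j=\delta_j+\delta_{j+1}$, so the intervals $(\mu_j-\delta_j,\mu_j+\delta_j)$ are disjoint. Summing geometric series gives $|\mu_j|\le7h\delta_j$ and

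$$n:=\sum_j\ell_j\le h2^{k+1},\qquad \mathcal E:=\sum_j\ell_j\mu_j^2\le84^2h^3k.$$

On $(n,2n]$, let $\theta$ take the values $\mu_j$ on consecutive blocks of lengths $\ell_j$. Put $B=(\sqrt{\mathcal E}+10)/\sqrt n$. Let $\theta=B$ on $(0,n]$, $\theta=-B$ on $(2n,3n]$, and $\theta=0$ afterwards. Then $D(\theta)\le\|\theta\|^2\le C_1h^3k$ for an absolute constant $C_1\ge1$.

For $n\le v\le2n$, Cauchy–Schwarz shows that the signal sums to at least $10\sqrt n$ on $(0,v]$ and to at most $-10\sqrt n$ on $(v,3n]$. By Kolmogorov's inequality, $(0,3n)$ is a witness for all these $v$ with probability at least $24/25$. Lemma 9 gives $R\ge hk/4$ with probability at least $8/9-1/25>4/5$.

Take $k=\lfloor\frac14\log_2N\rfloor$ and $h=\lfloor(D/(C_1k))^{1/3}\rfloor$. Since $D\le N^2$, we have $3n\le6N^{11/12}\le N$ for large $N$. If $h\ge1$, then $hk$ has the required order. If $h=0$, then $D=O(\log N)$, and Theorem 1(2) gives the bound with $\theta=0$. ∎

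**Remark 2.** Continuous independent labels have no ties almost surely. Theorem 4, and Theorem 1 for square loss with continuous labels, therefore also give the iteration counts of the active-set method of [7] started from singletons.

## VI. Conclusion

We have determined the order of the number of rounds of simultaneous pooling in three noise models. A nondecreasing signal with binary or Gaussian noise needs only $O(\log N)$ rounds, however many steps its fit has. Cauchy noise costs an additional logarithm even for a constant signal. Any fixed smooth nonmonotone probability curve costs $N^{1/3}$ rounds, and Theorem 4 gives the worst-case cost of a departure from monotonicity under Gaussian noise. By Proposition 1, no other schedule of adjacent-violator joins avoids these costs. The bounds are sharp up to constant factors. We have not determined whether $R/\log N$ converges for finite-variance labels.
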